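# Spatial Heterogeneous Additive Partial Linear Model: A Sharp Condition for Cluster Recovery and Oracle Estimation Without It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spatial heterogeneous additive partial linear model combines a smooth intercept with slopes that are constant on unknown regions. Zhang, Yu, Zhu and Wang (2024) proved error bounds and selection consistency for this model, assuming that the adaptive weights of a tree penalty already single out the null edges. We dispense with that assumption and determine when each conclusion can hold. Around any regular partition, we find the minimax number of misclustered sites up to a constant factor. It is an explicit sum over the interfaces between clusters, and under Gaussian errors exact recovery is possible if and only if this sum tends to zero. For fixed coefficients the sum has order $\sqrt n$, so exact recovery fails. Oracle estimation nevertheless remains possible. We construct asymptotically normal estimators of the cluster coefficients that are as efficient as if the clusters were known. We also give a necessary and sufficient condition for estimating the intercept at the oracle rate, which requires no separation between clusters. All estimators are computable in polynomial time.

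*Keywords:* Bivariate splines; Exact recovery; Local minimax bounds; Oracle property; Spatial coefficient clustering.

## 1 Introduction

A regression relationship observed over a large region may change abruptly across boundaries, while unmeasured factors add a smooth trend. Zhang et al. (2024) introduced the spatial heterogeneous additive partial linear model (SHAPLM) for such data. They fit the intercept $g$ by a spline of degree $d$ on a triangulation of size $h$, and the slopes by an adaptive fusion penalty on spanning trees, the forest lasso.

Let $\theta$ be the slopes in tree coordinates, $\mathcal N$ the support of $\theta$, and $\mathcal A$ the coordinates that are differences along edges. Their main theorem states that
$$
\|\hat\theta^*-\theta\|+\|\hat g^*-g\|_{L_2}=O_P\{h^{d+1}+n^{-1/2}h^{-1}+\rho h^{-4}+\lambda|\mathcal N\cap\mathcal A|^{1/2}\},\qquad P(\hat{\mathcal N}=\mathcal N)\to1, \tag{1}
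$$
where $\rho$ and $\lambda$ are the roughness and fusion parameters.

This leaves three questions. First, (1) rests on their Assumption (A7), which requires large weights on all null edges. When can data produce such weights? Second, the bound for the slopes is never better than $n^{-(d+1)/(2d+4)}$. Is parametric inference possible? Third, a site next to a boundary can be assigned only through its own noisy response. What survives when some sites must be misassigned? Our answers are as follows.

- **Cluster recovery.** Under Gaussian errors, the locally minimax number of misclustered sites has the order of the explicit quantity $H_n$ in (5). Exact recovery is possible if and only if $H_n\to0$. The number of clusters is unknown and may have order $n/\log^8n$.

- **Coefficients.** The cluster coefficients can be estimated at the parametric rate, with a normal limit and the oracle variance, even when $H_n\to\infty$. The signal condition is necessary for finding the number of clusters, up to an arbitrarily slowly diverging factor.

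- **Intercept.** The last term in (1) can be replaced by one that involves only the variation of the slopes. We find the exact order of variation up to which the oracle rate is attainable.

Section 2 reviews related work, Section 3 describes the estimators, Section 4 states the results, and Section 5 discusses their limits. Conditions (C1)–(C7) and all proofs are in the supplementary material.

## 2 Related Works

Li and Sang (2019) introduced tree penalties for spatially clustered coefficients. Zhang et al. (2024) added adaptive weights and the bivariate splines of Lai and Wang (2013). For a single cluster, Wang et al. (2020) proved asymptotic normality of the slopes.

For clustered regression without a smooth intercept, Huang and Sang (2025) proved consistency of a Bayesian spanning tree partition. With a fixed truth, their contraction rate for the coefficients is $n^{-1/2}$ times a power of $\log n$. Huang, Peng and Sang (2026) improved the rates for a growing number of clusters. Li and Ma (2026) obtained oracle prediction rates under an assumed rate of boundary localization.

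For two-valued signals on general graphs, Yu, Madrid Padilla and Rinaldo (2022) bounded the localization error by the boundary size over the squared signal-to-noise ratio, times a logarithm. The rate $n^{-1/2}$ for the misclassified area of a Lipschitz region at fixed contrast is classical (Korostelev and Tsybakov, 1993). These results do not determine when the number of errors is zero. That question requires the exact dependence on the noise tail and on the covariate law, with no logarithmic loss.

Several of our tools are borrowed.

- Removing a nuisance function by comparing nearby observations follows Yatchew (1997) and Gao and Han (2020).
- The choice among scales is in the spirit of Lepski (1990). Leave-one-out refinement of labels is used for networks by Gao et al. (2017).
- Our thickness condition is the corkscrew condition of Jerison and Kenig (1982).
- The lower bounds use Assouad's method (Tsybakov, 2009), a second moment argument as in Addario-Berry et al. (2010), and mixtures that agree for one observation, as in Robins et al. (2009) and Kennedy et al. (2024).

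## 3 Model and Method

We observe sites $s_i$ in a fixed closed polygonal domain $\Omega\subset\mathbb R^2$, covariates $x_i\in\mathbb R^p$, and responses
$$
y_i=g(s_i)+x_i^\top\beta(s_i)+\epsilon_i,\qquad \beta(s)=\beta^{(k)}\ \text{ for } s\in\mathcal C_k . \tag{2}
$$
The nonempty Borel sets $\mathcal C_1,\dots,\mathcal C_K$ partition $\Omega$, and the vectors $\beta^{(k)}$ are distinct. The model may change with $n$, but $p$ is fixed. Let $z_i$ be the label of site $i$, and put
$$
\gamma_{kl}=\beta^{(k)}-\beta^{(l)},\qquad \kappa_{kl}=\min(1,\|\gamma_{kl}\|),\qquad \kappa=\min_{k\ne l}\kappa_{kl},
$$
with $\kappa=1$ if $K=1$.

We write $B(s,t)$ for a closed disc and $|\cdot|$ for area. The length scale of the clusters is $\ell\in(0,1]$, as specified in (C5), and $K=O(\ell^{-2})$. To *refine* a triangulation is to split every triangle into four at the midpoints of its edges. The resulting triangles are called *cells*.

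### 3.1 Bivariate Spline Estimation of the Intercept

Let $\triangle$ be a triangulation of size $h$. Let $\mathbb S_d^r(\triangle)$ be the space of $C^r$ splines of degree $d$, and let $\mathcal J(\zeta)=\sum_{\tau\in\triangle}\int_\tau\|\nabla^2\zeta\|_F^2$.

Refine $\triangle$ until its size is first at most $n^{-1/2}$. In each cell $Q$ with at least $p+1$ sites, keep the $p+1$ sites of smallest index. Write $y_Q$, $X_Q$ and $\zeta_Q$ for their responses, covariate matrix and values of a function $\zeta$. Let $\Pi_Q$ project onto the orthogonal complement of the columns of $X_Q$. Let $\check y_Q$ be the point nearest to $\Pi_Qy_Q$ in the centred ball of radius $\log n$. Define
$$
\hat g=\arg\min_{\zeta\in\mathbb S_d^r(\triangle)}\ \frac1{2n}\sum_Q\|\check y_Q-\Pi_Q\zeta_Q\|^2+\rho\mathcal J(\zeta). \tag{3}
$$
Apart from the clipping, this is the doubly penalized criterion of Zhang et al. on the retained sites, with the slopes profiled out. The forest has one small tree per cell, with infinite edge weights.

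Let $\tilde g$ be the version of (3) with $h\asymp1/\log n$ and $\rho=0$.

### 3.2 Cluster Cores and Coefficients

Fix a triangulation of $\Omega$. Its $j$th refinement gives the cells of level $j$, with largest diameter $w_j\asymp2^{-j}$. Let $J(N)$ be the first level with $w_j\le N^{-1/2}$.

Given $N$ observations, pair the first two sites in each cell of level $J(N)$ that has at least two. For a cell $Q$ of level at most $J(N)$, its *local slope* is the least squares coefficient of the response differences on the covariate differences, over the pairs in $Q$. It is set to zero if the Gram matrix is singular.

Choose a level $j_0$ and put $w=w_{j_0}$. Compute local slopes $\tilde\beta(Q)$ at this level from the first $n_1$ observations. Call $Q$ a *core cell* if
$$\|\tilde\beta(Q')-\tilde\beta(Q)\|\le2\xi$$
for every cell $Q'$ of the same level within distance $Aw$ of $Q$. Link two core cells when their slopes differ by at most $2\xi$. The linked classes define $\hat K$ cores $\hat{\mathcal C}_k$. Let $\tilde\beta^{(k)}$ be the slope of any one cell in core $k$.

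To refit, use the sites $i>n_1$ in $\hat{\mathcal C}_k$, with covariate matrix $X$ and response vector $y$. Take the first level with $nw_j^2\le\log n$. Let $M$ project orthogonally to the functions that are affine on each cell of that level. Set
$$
S_k=X^\top MX,\qquad \hat\beta^{(k)}=S_k^{-1}X^\top My .
$$

### 3.3 Coarse-to-Fine Labelling

Put $\eta=(\log n)^{-1/2}$, $R=A(A+3)$ and $J=J(n-1)$. Let
$$e_{ik}=|y_i-\tilde g(s_i)-x_i^\top\tilde\beta^{(k)}|.$$
Site $i$ *supports $k$ against $l$* if $e_{ik}\le e_{il}+2\eta$. Each site $i$ is labelled as follows.

1. The candidates are the labels of the core cells that meet $B(s_i,Rw)$. If there are none, the label is arbitrary.
2. Leave out observation $i$. A cell proposes the candidate $k$ for which $\tilde\beta^{(k)}$ is nearest to its local slope. It *votes* for $k$ if, against each other candidate, at least two of its sites support $k$. Otherwise it abstains.
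3. For $j=j_0,\dots,J$, inspect the cells of level $j$ that meet $B(s_i,Aw_j)$. Stop at the first level at which all of them vote for one label, and call that label $\hat z_i$.
4. If there is no such level, let $\hat z_i$ be the candidate that minimizes $e_{ik}$.

Requiring two supporting sites lets a wrong vote be bounded by the error probability of a single site, times a factor that decays with the size of the cell. This is the source of the sharp bound.

### 3.4 Tuning Parameters Selection

Fix $A\ge3/c_0$, with $c_0$ from (C5). We require
$$
n_1=o(n),\qquad w=o(\ell),\qquad \xi=o\{\min(\kappa,\eta)\},\qquad n_1w^2\xi^2/\log(1/w)\to\infty. \tag{4}
$$
Whenever $\kappa\ge\eta$, one choice works for all admissible $K$, $\ell$ and coefficients:
$$n_1\asymp n/\log n,\qquad nw^2\asymp\log^4n,\qquad \xi=(\log n)^{-3/4}.$$
For weaker signals, put $\varepsilon_n=\{n\ell^2\min(\kappa,\eta)^2/\log(2/\ell)\}^{-1/10}$, which tends to zero under (C5) and (C6). Then $n_1\asymp\varepsilon_nn$, $w\asymp\varepsilon_n\ell$ and $\xi=\varepsilon_n\min(\kappa,\eta)$ satisfy (4).

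## 4 Theoretical Properties

For $s\in\mathcal C_k$, define its depth by $\operatorname{dep}(s)=\operatorname{dist}(s,\Omega\setminus\mathcal C_k)$. The first stage finds the interior of every cluster.

**Lemma 1.** *Assume (C1)–(C6) and (4). With probability tending to one, $\hat K=K$ and, after relabelling, for every $k$,*
$$
\{s\in\mathcal C_k:\operatorname{dep}(s)>(A+2)w\}\subset\hat{\mathcal C}_k\subset\mathcal C_k,\qquad\|\tilde\beta^{(k)}-\beta^{(k)}\|\le\xi,
$$
*and $\hat{\mathcal C}_k$ meets $B(s,Rw)$ for every $s\in\mathcal C_k$.*

Let $\operatorname{err}(\hat z,z)$ be the number of wrong labels, minimized over permutations of the labels. Define
$$
L_{kl}=\ell^{-1}\big|\{s\in\mathcal C_k:\operatorname{dist}(s,\mathcal C_l)\le\ell\}\big|,\qquad
q_{kl}=\sup_{s\in\Omega}E\Big\{\Phi\Big(-\frac{|x^\top\gamma_{kl}|}{2\sigma}\Big)\,\Big|\,s\Big\},
$$
where $\Phi$ is the standard normal distribution function and $\sigma^2$ is the error variance. Thus $L_{kl}$ measures the length of an interface, and $q_{kl}$ is the Gaussian error of deciding between $k$ and $l$ from one observation. Put
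$$
H_n=\sqrt n\sum_{k\ne l}\frac{L_{kl}\,q_{kl}}{\kappa_{kl}}. \tag{5}
$$
For general errors, let $\bar H_n$ be the same sum with $q_{kl}$ replaced by
$$\bar q_{kl}=\sup_sP(|\epsilon|\ge|x^\top\gamma_{kl}|/2-2\eta\mid s).$$

Our lower bound is local. Given a model, let $\mathcal U$ consist of the models obtained by replacing each $\mathcal C_k$ by $\Psi(\mathcal C_k)$, where $\Psi-\mathrm{id}$ is $\frac12$-Lipschitz on $\mathbb R^2$ and vanishes outside $\Omega$. Everything else is held fixed and may be known. Such a map is a homeomorphism, so it preserves the number, adjacency and contiguity of the clusters.

**Theorem 1.** *Assume (C1)–(C6).*

*(i) Under (4), there are events $\mathcal E_n$ with $P(\mathcal E_n)\to1$ and*
$$E\{\operatorname{err}(\hat z,z)1_{\mathcal E_n}\}\le C\bar H_n.$$
*For Gaussian errors, $\bar H_n\le CH_n+o(1)$ and $\operatorname{err}(\hat z,z)=O_P(H_n)$. These bounds hold uniformly over $\mathcal U$.*

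*(ii) If the errors are Gaussian and (C7) holds, every estimator $\check z$ satisfies*
$$
\sup_{\mathcal U}P\{\operatorname{err}(\check z,z)\ge cH_n\}\ge c\min(1,H_n)-o(1).
$$

*Consequently, under the conditions of (ii), the partition can be recovered exactly with probability tending to one, uniformly over $\mathcal U$, if and only if $H_n\to0$.*

To illustrate, fix a partition satisfying (C5) and (C7) with at least one interface. Let $p=1$, let $x$ be independent of $s$, and let $\gamma$ be the smallest jump between adjacent clusters.

- If $\gamma$ is fixed, the optimal number of errors has order $\sqrt n$.
- If $x=\pm1$, exact recovery is possible if and only if $\gamma^2/(4\sigma^2)-\log n+\log\log n\to\infty$.
- If $x$ is uniform on $[-1,1]$, exact recovery is possible if and only if $\gamma/\sqrt n\to\infty$.

The covariate law can therefore move the threshold from $\sqrt{\log n}$ to $\sqrt n$. Inference on the coefficients needs far less. Let $\Sigma_k=E\{1(s\in\mathcal C_k)\operatorname{Var}(x\mid s)\}$.

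**Theorem 2.** *(i) Under (C1)–(C6) and (4), for every deterministic sequence $k=k_n$,*
$$
S_k^{1/2}(\hat\beta^{(k)}-\beta^{(k)})\xrightarrow{d}N(0,\sigma^2I_p),\qquad S_k\succeq\{1-o_P(1)\}\,n\Sigma_k .
$$
*(ii) Suppose the errors are Gaussian and $n\ell^2\kappa^2\le c\log(2/\ell)$ for a sufficiently small $c$. Then no estimator of $K$ is uniformly consistent over the models that satisfy (C1)–(C5) with separation at least $\kappa$.*

The matrix $\sigma^2\Sigma_k^{-1}$ is the semiparametric efficiency bound under Gaussian errors with *known* clusters (Chamberlain, 1992). For clusters of fixed size, it is attained as soon as $\sqrt n\,\kappa\to\infty$.

These results translate into the tree coordinates of (1). Take any spanning trees, possibly chosen from the data. For an edge $(i,i')$ in the tree of covariate $m$, select the edge if
$$|[\tilde\beta^{(\hat z_i)}-\tilde\beta^{(\hat z_{i'})}]_m|>2\xi.$$
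Let $\hat\theta$ be the corresponding difference of refitted coefficients on selected edges, and zero on the others.

**Corollary 1.** *Assume (C1)–(C6), (4), Gaussian errors and $H_n\to0$. Suppose that every nonzero coordinate of every $\gamma_{kl}$ exceeds $4\xi$ in absolute value. Then the selected set equals $\mathcal N\cap\mathcal A$ with probability tending to one. If $\ell\asymp1$, then also*
$$
\|(\hat\theta-\theta)_{\mathcal A}\|=O_P\{(|\mathcal N\cap\mathcal A|/n)^{1/2}\}.
$$
*Conversely, under the conditions of Theorem 1(ii) with $K=2$, no choice of trees, weights and estimator is selection consistent uniformly over $\mathcal U$ unless $H_n\to0$.*

In particular, for two clusters with fixed coefficients, no rule for computing adaptive weights can deliver the selection statement in (1) uniformly over $\mathcal U$.

The intercept needs neither separation nor thick clusters. Let $\Gamma=\bigcup_{k\ne l}\overline{\mathcal C}_k\cap\overline{\mathcal C}_l$, and let $\jmath(u)$ be the largest $\|\gamma_{kl}\|$ with $u\in\overline{\mathcal C}_k\cap\overline{\mathcal C}_l$. When the length $\mathcal H^1(\Gamma)$ is finite, define
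$$
\nu(E)=\int_{\Gamma\cap E}\min(\jmath,\log n)\,d\mathcal H^1,\qquad V_h^2=h^{-4}\int_{\mathbb R^2}\nu\{B(s,h)\}^2\,ds .
$$
Thus $V_h$ measures the variation of the slopes per unit area. Put $h_0=n^{-1/(2d+4)}$, so that the oracle rate is $h_0^{d+1}$.

**Theorem 3.** *(i) Assume (C1)–(C3), $\mathcal H^1(\Gamma)<\infty$ and $nh^2\ge\log^2n$. Then, uniformly over such models,*
$$
\|\hat g-g\|_{L_2}+h\|\hat g-g\|_\infty=O_P\{h^{d+1}+n^{-1/2}h^{-1}+\rho h^{-2}+n^{-1/2}V_h\}.
$$
*(ii) Over the models satisfying (C1)–(C3), $\mathcal H^1(\Gamma)<\infty$ and $V_{h_0}\le v_n$, the $L_2$ rate $h_0^{d+1}$ is uniformly attainable if and only if $v_n=O(n^{1/(2d+4)})$.*

By Fubini's theorem,
$$
V_h^2\le\pi h^{-2}\nu(\Omega)\sup_s\nu\{B(s,h)\}\le\pi h^{-2}\nu(\Omega)^2. \tag{6}
$$
Hence unknown clusters do not affect the rate when the total variation of the slopes is bounded. Under (C5) with bounded jumps, Lemma 3 and (6) give $V_h\le C(h^{-1}+\ell^{-1})$. The oracle rate then holds with as many clusters as there are triangles.

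## 5 Discussion

The three conclusions in (1) hold under very different conditions. The intercept needs only control of the variation of the slopes. Efficient inference on the coefficients needs little more than detectability of the clusters. Exact recovery needs $H_n\to0$, which for a fixed partition forces the jumps to diverge.

Our upper bounds concern the estimators of Section 3. We do not prove that weights averaged over random trees attain them. Theorems 1 and 2 use independent errors and the geometric condition (C5), and the constant $A$ depends on that condition. The covariates are independent given the sites, although their conditional law may vary without any smoothness. Covariates drawn from a continuous random field are not covered. The estimators were designed for the asymptotic analysis, and we have not studied them numerically.

---

# SUPPLEMENTARY MATERIAL

## A Assumptions

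The constants $0<c_0\le1\le C_0$ do not depend on $n$.

- **(C1)** The norm of $g$ in $\mathcal W^{d+1,\infty}(\Omega)$ is at most $C_0$, with $d\ge1$. Either $r=0$ or $d\ge3r+2$. Each triangle of $\triangle$ has inradius at least $c_0h$.
- **(C2)** The pairs $(s_i,x_i)$ are i.i.d. The density of $s_i$ lies in $[c_0,C_0]$ on $\Omega$, $\|x_i\|\le C_0$, and $E\{(1,x^\top)^\top(1,x^\top)\mid s\}\succeq c_0I$ for all $s$.
- **(C3)** Given the design, $P(|a^\top\epsilon|>t\|a\|)\le2e^{-c_0t^2}$ for all $a\in\mathbb R^n$ and $t>0$.
- **(C4)** The errors are i.i.d. and independent of the design. Their law is fixed, with mean zero and variance $\sigma^2>0$.
- **(C5)** The scale $\ell$ satisfies $n\ell^2\ge\log^8n$, and:
  - (a) for $s\in\mathcal C_k$ and $0<t\le\ell$, the set $\mathcal C_k\cap B(s,t)$ contains a closed disc of radius $c_0t$;
  - (b) $|\{s\in\Omega\cap B(u,\ell):\operatorname{dep}(s)\le t\}|\le C_0\ell t$ for all $u$ and all $t>0$.
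- **(C6)** $n\ell^2\kappa^2/\log(2/\ell)\to\infty$.
- **(C7)** For $k\ne l$ and $0<t\le c_0\ell$, the set $\mathcal C_k\cup\mathcal C_l$ contains at least $c_0(L_{kl}+L_{lk})/t$ disjoint discs of radius $t$ centred in $\overline{\mathcal C}_k\cap\overline{\mathcal C}_l$. The conditional expectation defining $q_{kl}$ is at least $c_0q_{kl}$ for every $s$.

Conditions (C1)–(C3) are tree-free versions of (A1)–(A5) of Zhang et al. (2024). Condition (C7) is used only for lower bounds. Its second part holds if $x$ is independent of $s$, or if the conditional laws of $x$ have uniformly bounded density ratios.

For a fixed partition with piecewise smooth boundaries and no cusps, (C5) holds with a small constant $\ell$. The first part of (C7) then holds if clusters that touch share an arc. In Theorems 2(ii) and 3(ii), $c_0$ is taken small enough and $C_0$ large enough, depending only on $\Omega$, $p$ and $\sigma$.

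## B Notations

The positive constants $c$ and $C$ may change from line to line. They depend only on $\Omega,p,d,r,A,c_0,C_0$, the fixed base triangulation and, under (C4), the error law. All statements are for large $n$. Cells of level $j$ have area of order $w_j^2$. Condition (C2) implies $\operatorname{Var}(x\mid s)\succeq c_0I$.

Equivalence of norms and scaling give, for piecewise polynomials $\zeta$ of degree $d$ and $\tau\in\triangle$,
$$
\|\zeta\|_{L_2(\tau)}\asymp h\|\zeta\|_{\infty,\tau},\qquad\|\nabla\zeta\|_{\infty,\tau}\le Ch^{-1}\|\zeta\|_{\infty,\tau},\qquad\mathcal J(\zeta)\le Ch^{-4}\|\zeta\|_{L_2}^2. \tag{7}
$$
Under (C1), there is $g^*\in\mathbb S_d^r(\triangle)$ with $\|g-g^*\|_\infty\le Ch^{d+1}$ and $\mathcal J(g^*)\le C$ (Lai and Schumaker, 2007, Chapter 10).

## C Supporting Lemmas

**Lemma 2.** *Fix an integer $t$. Draw $N$ sites as in (C2), and take $m$ non-overlapping cells with areas of order $1/N$. For large $N$, at least $cm$ of them contain $t$ or more sites, except with probability $e^{-cm}$.*

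*Proof.* Each cell qualifies with probability at least $c$. Multinomial counts are negatively associated, and so are increasing functions of separate counts. Chernoff's bound therefore applies to the sum of the indicators (Dubhashi and Ranjan, 1998). ∎

**Lemma 3.** *Under (C5), $|\mathcal C_k|\ge c\ell^2$, and a disc of radius at most $\ell$ meets at most $C$ clusters. For all $t>0$,*
$$
|\{s\in\mathcal C_k:\operatorname{dep}(s)\le t\}|\le C|\mathcal C_k|t/\ell, \tag{8}
$$
$$
|\{s\in\mathcal C_k:\operatorname{dist}(s,\mathcal C_l)\le\ell/2,\ \operatorname{dep}(s)\le t\}|\le CL_{kl}t. \tag{9}
$$
*Moreover, $\mathcal H^1\{\Gamma\cap B(u,t)\}\le C(\ell+t^2/\ell)$, and so $\mathcal H^1(\Gamma)\le C/\ell$.*

*Proof.* A cluster that meets $B(u,\ell)$ contains a disc of radius $c_0\ell$ inside $B(u,2\ell)$. This proves the first two claims.

Take a maximal set of points at mutual distances greater than $\ell$ in $\{s\in\mathcal C_k:\operatorname{dist}(s,\mathcal C_l)\le\ell/2\}$. The discs of radius $\ell/2$ around them are disjoint. By (C5a), each contains area $c\ell^2$ of the set defining $L_{kl}$. There are therefore at most $CL_{kl}/\ell$ points. Applying (C5b) around each proves (9). The same packing argument in all of $\mathcal C_k$ proves (8).

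If $u'\in\Gamma$, then $\Omega\cap B(u',\delta)$ has area at least $c\delta^2$, and its points have depth at most $\delta$. By (C5b) and packing, $\Gamma\cap B(u,\ell/2)$ is covered by $C\ell/\delta$ discs of radius $2\delta$ for all small $\delta$. Its length is thus at most $C\ell$. Covering $B(u,t)$ by discs of radius $\ell/2$ finishes the proof. ∎

**Lemma 4.** *Assume (C1)–(C3). Let $Q\subset\mathcal C_k$ be a cell of level $j\le J(N)$, with local slope $\tilde\beta(Q)$ computed from $N$ observations. For $0<t\le1$,*
$$
P\{\|\tilde\beta(Q)-\beta^{(k)}\|>t\}\le C\exp(-cNw_j^2t^2).
$$

*Proof.* By Lemma 2, the number $m$ of pairs is at least $cNw_j^2$, except with probability $e^{-cNw_j^2}$. Given the sites, the covariate differences are independent and bounded, with second moment matrices at least $c_0I$. By Hoeffding's inequality applied to each entry, their Gram matrix is at least $c_0mI/2$, except with probability $Ce^{-cm}$.

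On these events, the differences of $g$, each at most $CN^{-1/2}$, contribute at most $C_1N^{-1/2}$ to the error. Each coordinate of the noise contribution is $a^\top\epsilon$ with $\|a\|^2\le C/m$. Condition (C3) now gives the claim for $t\ge2C_1N^{-1/2}$. For smaller $t$ the exponent is bounded, and the claim holds after enlarging $C$. ∎

**Lemma 5.** *Assume (C1), (C2) and $nh^2\ge\log^2n$. With probability tending to one, every $\zeta\in\mathbb S_d^r(\triangle)$ satisfies*
$$
\|\zeta\|_n^2:=n^{-1}\sum_Q\|\Pi_Q\zeta_Q\|^2\ge c\|\zeta\|_{L_2}^2 .
$$

*Proof.* Condition on the sites. The squared determinant of $[\mathbf 1,X_Q]$ is the product of the squared distances from each row to the span of the earlier rows. By (C2), each factor has conditional mean at least $c_0$. The determinant is bounded, so its absolute value exceeds a positive constant with probability at least $c$. Also $|\det[\mathbf 1,X_Q]|\le C\|\Pi_Q\mathbf 1\|$. Hence each retained cell is *good*, meaning $\|\Pi_Q\mathbf 1\|\ge c_1$, with probability at least $c$, independently of the others.

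By (7), a fixed number of refinements divides each $\tau$ into pieces on which every polynomial $\zeta$ of degree $d$ oscillates by at most $c_1\|\zeta\|_{\infty,\tau}/(2\sqrt{p+1})$. By Lemma 2 and Chernoff's bound, every piece contains $cnh^2$ good cells, except with probability $Ch^{-2}e^{-cnh^2}=o(1)$.

On the piece where $|\zeta|$ attains its maximum over $\tau$, each good cell has $\|\Pi_Q\zeta_Q\|\ge c_1\|\zeta\|_{\infty,\tau}/2$. Sum over these cells and over $\tau$, and use (7). ∎

**Lemma 6.** *If $\mathcal H^1(\Gamma)<\infty$ and $Q$ is a cell with diameter at most $\delta$ and interior $Q^\circ$, then*
$$
\int_Q\int_Q\min\{\|\beta(s)-\beta(s')\|,\log n\}\,ds\,ds'\le C\delta^3\nu(Q^\circ).
$$

*Proof.* Eilenberg's inequality states that $\int\#\{E\cap P^{-1}(t)\}\,dt\le C\mathcal H^1(E)$ for a Borel set $E$ and an orthogonal projection $P$ onto a line (Mattila, 1995, Theorem 7.7). By monotone approximation it extends to nonnegative weights on $E$.

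Fix $v=s'-s$. Almost every line parallel to $v$ meets $\Gamma$ in finitely many points, and $\beta$ is locally constant off $\Gamma$. The integrand is thus at most the sum of $\min(\jmath,\log n)$ over the crossings of the segment $[s,s+v]$. On each line, a given crossing is counted for a set of $s$ of length at most $\|v\|$. The integral over $s$ is therefore at most $C\|v\|\nu(Q^\circ)$. Integrate over $\|v\|\le\delta$. ∎

## D Proof of Lemma 1

Call a cell *pure* if it lies in one cluster. By Lemma 4 and (4), all pure cells of level $j_0$ have slope error at most $\xi$, except with probability $Cw^{-2}\exp(-cn_1w^2\xi^2)=o(1)$. Work on this event, and note that $6\xi<\kappa$ and $Rw\le\ell/2$ for large $n$.

For $s\in\mathcal C_k$ and $j\ge j_0$, condition (C5a) gives a disc of radius at least $w_j$ in $\mathcal C_k\cap B(s,Aw_j)$. Taking the cell that contains its centre shows that
$$
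\mathcal C_k\cap B(s,Aw_j)\ \text{ contains a cell of level } j. \tag{10}
$$
If $Q$ meets two clusters, it therefore has two pure neighbours whose slopes differ by at least $\kappa-2\xi>4\xi$. So $Q$ is not a core cell. All core cells are thus pure, and two of them are linked exactly when they lie in the same cluster.

If $Q$ contains a point of depth greater than $(A+2)w$, all its neighbours lie in that point's cluster, so $Q$ is a core cell. Finally, for $s\in\mathcal C_k$, (C5a) gives a point of $\mathcal C_k\cap B(s,Rw)$ with depth at least $c_0Rw\ge(A+3)w$. This proves the last assertion and shows that every cluster has a core. ∎

## E Proof of Theorem 1

### E.1 Upper bound

**Step 1: the event $\mathcal E_n$.** Lemma 3 and (6) give $V_h\le C\log n/(\ell h)$. Theorem 3(i), whose proof uses only the supporting lemmas, then gives
$$
\|\tilde g-g\|_\infty=O_P\{1/\log n+\log^3n/(\ell\sqrt n)\}=o_P(\eta).
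$$
Let $\mathcal E_n$ be the event that the conclusions of Lemma 1 hold and $\|\tilde g-g\|_\infty+C_0\xi\le\eta$. Its probability tends to one.

On $\mathcal E_n$, a site $m$ in $\mathcal C_k$ satisfies $\big|e_{ml}-|\epsilon_m+x_m^\top\gamma_{kl}|\big|\le\eta$ for every $l$. This has two consequences.

- If $\epsilon_mx_m^\top\gamma_{kl}\ge0$, the site supports $k$ against $l$.
- If the site supports $l$ against $k$, then $|\epsilon_m+x_m^\top\gamma_{kl}|\le|\epsilon_m|+4\eta$, and hence
$$
|\epsilon_m|\ge|x_m^\top\gamma_{kl}|/2-2\eta. \tag{11}
$$

**Step 2: auxiliary events.** Condition on $s_i=s\in\mathcal C_k$. Let $\mathcal L$ be the set of $l\ne k$ for which $\mathcal C_l$ meets $B(s,Rw)$. This set is deterministic and has bounded size by Lemma 3. On $\mathcal E_n$, the candidates include $k$ and lie in $\mathcal L\cup\{k\}$. If $\mathcal L$ is empty, the label is correct. Otherwise put
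$$\kappa_s=\min_{l\in\mathcal L}\kappa_{kl},\qquad \bar q_s=\sum_{l\in\mathcal L}\bar q_{kl}.$$
Call a site in $\mathcal C_k$ *misleading* if (11) holds for some $l\in\mathcal L$.

For a cell $Q\subset\mathcal C_k$ of level $j$, define three events that depend only on the other $n-1$ observations.

- $F_Q$: the local slope is farther than $\kappa_s/4$ from $\beta^{(k)}$.
- $G_Q$: for some $l\in\mathcal L$, fewer than two sites in $Q$ have $\epsilon_mx_m^\top\gamma_{kl}\ge0$.
- $D_j$: at least two misleading sites lie in $\mathcal C_k\cap B(s,Aw_j)$.

By (C4), both signs of $\epsilon$ have positive probability. Lemma 4, a binomial tail bound and a union bound over pairs of sites give
$$
P(F_Q\cup G_Q)\le Ce^{-cnw_j^2\kappa_s^2},\qquad P(D_j)\le C(nw_j^2\bar q_s)^2. \tag{12}
$$
On $\mathcal E_n$, the cell $Q$ votes for $k$ outside $F_Q\cup G_Q$. If also $Q\subset B(s,Aw_j)$, it can vote for a wrong label only on $F_Q\cap D_j$.

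**Step 3: the error at one site.** Let $j^*$ be the first level $j\ge j_0$ with $(A+1)w_j<\operatorname{dep}(s)$. If $j^*\le J$, the boundedly many cells inspected at that level all lie in $\mathcal C_k$. Let $U$ be the union of their events $F_Q\cup G_Q$. On $\mathcal E_n$, a wrong label can arise in three ways.

1. The rule stops wrongly at a level $j\le\min(j^*,J)$. Then the cell $Q$ given by (10) votes wrongly, so $F_Q\cap D_j$ occurs.
2. The rule stops wrongly at a level $j>j^*$. It did not stop at $j^*$, so $U$ occurs. By (10), $D_j\subset D_{j^*}$ also occurs.
3. The rule does not stop, and its last step errs. Then site $i$ is misleading, and $U$ occurs if $j^*\le J$.

In the first two cases use (12) and $P(E\cap E')\le\{P(E)P(E')\}^{1/2}$. The resulting bound is
$$
C\min(1,nw_j^2\bar q_s)\,e^{-cnw_j^2\kappa_s^2},
$$
with $j=j^*$ in the second case. In the third case, observation $i$ is independent of $U$. The bound is $C\bar q_se^{-cnw_j^2\kappa_s^2}$ with $j=\min(j^*,J)$, where we use $nw_J^2\le2$ if $j^*>J$.

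Both bounds are at most
$$C\sum_{l\in\mathcal L}\bar q_{kl}\,e^{-c'nw_j^2\kappa_{kl}^2}.$$
To see this, fix $c_2\in(0,1)$ with $P(|\epsilon|\ge C_0c_2/2)>0$. If $\kappa_s\ge c_2$, the exponential absorbs the factor $nw_j^2$. If $\kappa_s<c_2$, the label $l$ attaining $\kappa_s$ has $\bar q_{kl}\ge c$, and its term alone suffices.

**Step 4: integration.** When $\mathcal L\ne\emptyset$, every level $j_0\le j\le j^*$ satisfies $\operatorname{dep}(s)\le Rw_j$. For $j=j_0$ this follows from the definition of $\mathcal L$. For $j>j_0$ it follows from $\operatorname{dep}(s)\le2(A+1)w_j$. Also, $l\in\mathcal L$ implies $\operatorname{dist}(s,\mathcal C_l)\le\ell/2$. Integrating over $s$ and using (9), we obtain
$$
E\{\operatorname{err}(\hat z,z)1_{\mathcal E_n}\}\le Cn\sum_{k\ne l}\bar q_{kl}L_{kl}\sum_jw_je^{-c'nw_j^2\kappa_{kl}^2}\le C\bar H_n,
$$
because the dyadic sum is at most $C/(\sqrt n\,\kappa_{kl})$.

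**Step 5: Gaussian errors.** Put $b=2\eta/\sigma$. The normal hazard rate at $t$ is at most $1+|t|$. Hence, for $0\le t\le3\sqrt{\log n}$,
$$\Phi(-t+b)\le e^{b(1+t+b)}\Phi(-t)\le C\Phi(-t).$$
For larger $t$, $\Phi(-t+b)\le n^{-4}$. Thus $\bar q_{kl}\le Cq_{kl}+2n^{-4}$.

Since $\sum_{k,l}L_{kl}\le CK/\ell\le Cn^{3/2}$ and $\kappa\ge n^{-1/2}$, we get $\bar H_n\le CH_n+Cn^{-3/2}$. The error is an integer, so Markov's inequality gives
$$
P(\operatorname{err}>tH_n)\le P(\mathcal E_n^c)+\frac{CH_n+o(1)}{\max(1,tH_n)}\le\frac Ct+o(1).
$$

**Step 6: uniformity.** By the contraction principle, each $\Psi$ in the definition of $\mathcal U$ is a bijection of $\mathbb R^2$. It preserves $\Omega$, is $\frac32$-Lipschitz, and has a $2$-Lipschitz inverse. The deformed partition therefore satisfies (a) and (b) of (C5) at scale $\ell/2$, with $c_0/3$ and a larger $C_0$. Its interface lengths at that scale are at most $CL_{kl}$. All the preceding bounds thus hold with common constants. ∎

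### E.2 Lower bound

**Step 1: a hypercube of deformations.** For each $k<l$, apply (C7) with $t=1/(\sqrt n\,\kappa_{kl})$. By (C6), these radii are $o(\ell)$ uniformly. Index all the resulting discs by $a$, with centres $u_a$ and radii $t_a$. For a disc belonging to the pair $(k,l)$, put $\mu_a=\kappa_{kl}^{-2}$ and $q_a=q_{kl}$. Then
$$
H':=\sum_a\mu_aq_a\ge cH_n .
$$
The centre of a disc for one pair cannot lie in the interior of a disc for another pair. Hence the open discs $O_a$ with centres $u_a$ and radii $t_a/2$ are all disjoint.

Fix $a$ and put $v=t_a/20$. By (C5a), $B(u_a,2v)$ contains a disc in $\mathcal C_k$ and a disc in $\mathcal C_l$, both of radius $c_0v$. Call their centres $o_k$ and $o_l$. Let $\chi$ equal one on $B(u_a,2v)$ and decrease linearly with the radius to zero at radius $10v$. Then $f_a=(o_k-o_l)\chi$ is $\frac12$-Lipschitz.

For each binary vector $\omega$, the map $\Psi_\omega=\mathrm{id}+\sum_a\omega_af_a$ defines a member of $\mathcal U$ and maps each $O_a$ onto itself. Switching $\omega_a$ exchanges the labels $k$ and $l$ on a set $E_a\subset O_a$ and changes nothing else. This set contains the disc around $o_k$. So the number $N_a$ of sites in $E_a$ is binomial, with mean of order $\mu_a$.

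**Step 2: removing permutations.** Let $z^\omega$ be the labels under $\omega$. Given $\check z$, choose $\hat\omega$ to minimize $\operatorname{err}(\check z,z^{\hat\omega})$. By the triangle inequality,
$$\operatorname{err}(z^{\hat\omega},z^\omega)\le2\operatorname{err}(\check z,z^\omega).$$
Each $O_a$ involving label $k$ has a fixed fraction of its area in $\mathcal C_k$, at depth at most $t_a$. By (8), these discs have total area $o(|\mathcal C_k|)$, uniformly in $k$.

Since $n|\mathcal C_k|\ge c\log^8n$, Chernoff's bound gives the following with probability $1-o(1)$. For every $k$, more sites lie in $\mathcal C_k$ outside these discs than lie in the discs. On this event, each row of the confusion matrix of $z^{\hat\omega}$ and $z^\omega$ is largest on the diagonal. The identity permutation is then optimal, and
$$
2\operatorname{err}(\check z,z^\omega)\ge\sum_aN_a1(\hat\omega_a\ne\omega_a). \tag{13}
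$$

**Step 3: the Bayes errors.** Put the uniform prior on $\omega$. The likelihood factorizes, so the $\omega_a$ are independent given the data. The sum in (13) is therefore stochastically smallest when each $\hat\omega_a$ is the Bayes rule.

Given the design, the errors of these Bayes rules are independent, with probabilities $\Phi\{-T_a/(2\sigma)\}$, where
$$T_a^2=\sum_{s_i\in E_a}(x_i^\top\gamma_{kl})^2.$$
Let $I_a$ indicate that Bayes rule $a$ errs and $N_a\ge c_3\mu_a$, for a small constant $c_3\in(0,1)$. Given the sites, the $I_a$ are independent with means at most $q_a$. Thus $EI_a\le q_a$, and $EI_aI_{a'}\le q_aq_{a'}$ for $a\ne a'$.

We also have $EI_a\ge cq_a$, by the following two cases.

- If $\|\gamma_{kl}\|\ge1$, then $\mu_a=1$ and $P(N_a=1)\ge c$. On that event, the error probability is at least $c_0q_a$ by (C7).
- If $\|\gamma_{kl}\|<1$, the Paley–Zygmund and Markov inequalities give $P(c_3\mu_a\le N_a\le C\mu_a)\ge c$. On that event $T_a\le C$, so the error probability is at least $c$.

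Let $W=\sum_a\mu_aI_a$. If $\mu_a>1$, then $q_a\ge c$, and therefore $\max_a\mu_a\le C\max(1,H')$. It follows that
$$EW\ge cH',\qquad EW^2\le C(H'^2+H').$$
The Paley–Zygmund inequality gives $P(W\ge cH')\ge c\min(1,H')$. Together with (13), this proves (ii).

If $H_n\to0$, part (i) gives exact recovery because the error is an integer. Otherwise, apply (ii) along a subsequence on which $H_n$ is bounded away from zero. ∎

## F Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2(i).* Condition on the first $n_1$ observations, on the event of Lemma 1. The core $\hat{\mathcal C}_k\subset\mathcal C_k$ is then fixed, and (8) gives $|\mathcal C_k\setminus\hat{\mathcal C}_k|=o(|\mathcal C_k|)$. Put $n_k=n|\mathcal C_k|\ge c\log^8n$. By (4), $nw^2/\log n\to\infty$, so the refitting cells subdivide the core. The rank of $I-M$ is at most $Cn_k/\log n$.

Write $X=\bar X+U$, where the rows of $\bar X$ are $E(x_i\mid s_i)$. Then
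$$
S_k\succeq U^\top U-U^\top(I-M)U+\bar X^\top MU+U^\top M\bar X .
$$
The first term has mean $n\Sigma_k+o(n_k)$, and its entries have variance $O(n_k)$. Given the sites, the rows of $U$ are independent, centred and bounded. The positive semidefinite matrix $U^\top(I-M)U$ therefore has expected trace at most $Cn_k/\log n$. Each entry of $\bar X^\top MU$ has conditional mean zero and conditional variance at most $C\|\bar X\|_F^2=O_P(n_k)$. Since $n\Sigma_k\succeq cn_kI$, the bound on $S_k$ follows.

Let $\mathbf g$ and $\epsilon$ be the vectors of intercepts and errors at the refitting sites. Then
$$
S_k^{1/2}(\hat\beta^{(k)}-\beta^{(k)})=S_k^{-1/2}X^\top M\mathbf g+S_k^{-1/2}X^\top M\epsilon .
$$
The matrix $S_k^{-1/2}X^\top M$ has orthonormal rows. By Taylor's theorem on each cell, the first term has norm at most $\|M\mathbf g\|\le C\log n/\sqrt n\to0$.

By Chernoff's bound, the largest cell count is $O_P(\log n)$. Since $M$ is a block diagonal projection, the largest squared row norm of $MX$ is $O_P(\log n)$. The largest squared column norm of $S_k^{-1/2}X^\top M$ is thus $O_P(\log n/n_k)=o_P(1)$. Lindeberg's theorem, conditional on the design, gives the normal limit. ∎

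*Proof of Theorem 2(ii).* Take $g=0$. Choose $m\ge c\ell^{-2}$ disjoint discs of radius $c\ell$ whose doubles lie in $\Omega$. Under the null, $\beta=0$. Under alternative $a$, $\beta=(\kappa,0,\dots,0)^\top$ on disc $a$ and zero elsewhere. All these partitions satisfy (C5).

Under the null and given the design, the likelihood ratios $Z_a$ are independent with mean one. Moreover,
$$
EZ_a^2=E\exp\Big(\sigma^{-2}\kappa^2\sum_{s_i\in\text{disc }a}x_{i1}^2\Big)\le\exp(Cn\ell^2\kappa^2).
$$
Their average has second moment at most $1+m^{-1}\exp(Cn\ell^2\kappa^2)$, which is bounded under the stated condition. By the Cauchy–Schwarz inequality, if $P(\hat K\ne1)\to0$ under the null, then the same holds under the mixture of alternatives, where $K=2$. ∎

*Proof of Corollary 1.* With probability tending to one, Lemma 1 holds and all labels are correct, since Section E.1 counts errors under the relabelling of that lemma. Each pilot difference is then within $2\xi$ of the truth, so thresholding selects exactly $\mathcal N\cap\mathcal A$. If $\ell\asymp1$, then $K$ is bounded, and Theorem 2 gives $\max_k\|\hat\beta^{(k)}-\beta^{(k)}\|=O_P(n^{-1/2})$. The error bound follows.

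For the converse, take the tree of a covariate for which $\gamma_{12}$ has a nonzero coordinate. If selection is correct, two sites share a cluster exactly when the path between them contains an even number of selected edges. Correct selection thus gives exact recovery, and Theorem 1(ii) applies. ∎

## G Proof of Theorem 3

### G.1 Upper bound

By (C3), with probability tending to one, $\|g_Q+\epsilon_Q\|\le\log n$ for all retained cells. Work on this event and on that of Lemma 5.

Projection onto a ball is $1$-Lipschitz, and $\Pi_QX_Q=0$. Hence
$$
\check y_Q=\Pi_Q(g_Q+\epsilon_Q)+u_Q,\qquad \|u_Q\|\le Cb_Q,\qquad b_Q=\sum_{i,i'}\min\{\|\beta(s_i)-\beta(s_{i'})\|,\log n\},
$$
where the sum is over the retained sites of $Q$. Put $\Delta=\hat g-g^*$, and let $\mathcal J(\cdot,\cdot)$ be the bilinear form of $\mathcal J$. The normal equations for (3) give
$$
\|\Delta\|_n^2+2\rho\mathcal J(\Delta)=\frac1n\sum_Q\big\langle(g-g^*)_Q+\epsilon_Q+u_Q,\ \Pi_Q\Delta_Q\big\rangle-2\rho\mathcal J(g^*,\Delta). \tag{14}
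$$

**Approximation and penalty.** The term with $g-g^*$ is at most $Ch^{d+1}\|\Delta\|_n$. By the Cauchy–Schwarz inequality and (7), the last term is at most $C\rho h^{-2}\|\Delta\|_{L_2}$ in absolute value.

**Noise.** Take an $L_2$-orthonormal basis $\{\phi_m\}$ of the piecewise polynomials, with each element supported on one triangle. By (7), $\sum_m\phi_m^2\le Ch^{-2}$ almost everywhere. By (C3),
$$
E\sum_m\Big(\frac1n\sum_Q\epsilon_Q^\top\Pi_Q\phi_{m,Q}\Big)^2\le\frac C{nh^2}.
$$
The noise term is therefore $O_P(n^{-1/2}h^{-1})\|\Delta\|_{L_2}$.

**Heterogeneity.** Put $B_\tau=\sum_{Q\subset\tau}b_Q$. By (7), the term with $u_Q$ is at most
$$C(nh)^{-1}\Big(\sum_\tau B_\tau^2\Big)^{1/2}\|\Delta\|_{L_2}.$$
Condition on the cell containing each site. The $b_Q$ are then independent and at most $C\log n$. Each site has conditional density at most $Cn$, so Lemma 6 bounds the conditional mean of $b_Q$ by $C\sqrt n\,\nu(Q^\circ)$. Hence
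$$
EB_\tau^2\le Cn\,\nu(\tau)^2+C\sqrt n\,(\log n)\,\nu(\tau).
$$
Since $\tau\subset B(s,h)$ for $s\in\tau$, we have $\sum_\tau\nu(\tau)^2\le Ch^2V_h^2$. The Cauchy–Schwarz inequality then gives $\sum_\tau\nu(\tau)\le CV_h$. Using $\log n\le\sqrt n\,h$, we find
$$
\frac1{n^2h^2}\sum_\tau EB_\tau^2\le C\frac{V_h^2}n+C\frac{V_h}{\sqrt n}\cdot\frac{\log n}{nh^2}\le C\Big(\frac{V_h^2}n+\frac1{nh^2}\Big).
$$

Insert these bounds in (14) and apply Lemma 5. This gives the stated rate for $\|\Delta\|_{L_2}$. Part (i) follows from $h\|\Delta\|_\infty\le C\|\Delta\|_{L_2}$ and the bound on $g-g^*$.

For sufficiency in (ii), take $\rho=0$ and $h\asymp h_0$ with $h\le h_0$. Then $V_h\le CV_{h_0}$. ∎

### G.2 Lower bound

Passing to a subsequence, suppose $v_nh_0\to\infty$. Put $\alpha=d+1$. We use uniform sites and standard normal errors.

**Step 1: a prior that hides the intercept from one observation.** Let $\mathbf v_1,\dots,\mathbf v_p$ be the coordinate vectors, $\mathbf v_0=-\sum_{j\ge1}\mathbf v_j$, and $\mathbf u_j=\mathbf v_j/\|\mathbf v_j\|^2$. Let $P_j$ be the equal mixture of the point mass at $\mathbf v_j$ and the uniform law on $\{\mathbf v_0,\dots,\mathbf v_p\}$. The vectors $(1,\mathbf v_j^\top)$ form a basis, so each $P_j$ satisfies the covariate conditions in (C2).

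Let $\psi(b)=(2a)^{-p}e^{-\|b\|_1/a}$. For $|t|\le a/10$, define
$$
\pi_t(j,b)=\frac1{p+1}\Big\{2\psi(b+t\mathbf u_j)-\frac1{p+1}\sum_{i=0}^p\psi(b+t\mathbf u_i)\Big\}.
$$
Each ratio $\psi(b+t\mathbf u_i)/\psi(b)$ lies in $[e^{-1/10},e^{1/10}]$. Thus $\pi_t$ is a probability density, $j$ is uniform under it, and $E\|b\|^2\le Ca^2$.

Draw $(j,b)\sim\pi_t$. Then draw $N$ independent observations with $x\sim P_j$ and $y=t+x^\top b+\epsilon$. Call their joint law $F_t^N$. Direct calculation gives
$$
\sum_j\pi_t(j,b)P_j(\mathbf v_i)=\frac{\psi(b+t\mathbf u_i)}{p+1},\qquad t+\mathbf v_i^\top b=\mathbf v_i^\top(b+t\mathbf u_i).
$$
A change of variables shows that $F_t^1=F_0^1$.

The squared Hellinger distance $\mathsf H^2$ is jointly convex and is subadditive over products. Between normal laws with identity covariance, it is at most the squared distance of the means. Coupling the two priors so that they share $j$, we obtain
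$$
\mathsf H^2(F_t^N,F_0^N)\le CNa^2\,1(N\ge2)\le CN(N-1)a^2. \tag{15}
$$

**Step 2: the models.** Fix $\Lambda\ge1$. The constants below do not depend on $\Lambda$. Divide a fixed square in $\Omega$ into $m$ blocks of side $h\asymp\Lambda h_0$. Divide each block into squares $Q$ of side $\delta\asymp n^{-1/2}\Lambda^{-(\alpha+1)}$.

Let $\varphi_1,\dots,\varphi_m$ be rescaled copies of a nonzero smooth bump with values in $[0,1]$, one supported inside each block. For $\omega$ uniform on $\{0,1\}^m$, put
$$g_\omega=\varepsilon h^\alpha\sum_i\omega_i\varphi_i.$$
This satisfies (C1) when $\varepsilon$ is small. Set $a=10\varepsilon h^\alpha$.

Independently for each $Q$, draw $(j_Q,b_Q)\sim\pi_{t_Q}$, where $t_Q$ is the value of $g_\omega$ at the centre of $Q$. On $Q$, use slope $b_Q$ and covariate law $P_{j_Q}$. Outside the fixed square, use slope zero and law $P_0$.

The quantity $\nu\{B(s,h_0)\}$ is at most $C\delta\sum\|b_Q\|$, summed over the $O(h_0^2/\delta^2)$ squares that meet the disc. Therefore
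$$
EV_{h_0}^2\le Ca^2/\delta^2\le C\Lambda^{4\alpha+2}h_0^{-2}=o(v_n^2).
$$
The random model thus belongs to the class with probability tending to one.

**Step 3: Assouad's argument.** Compare the mixtures for two vectors $\omega$ that differ in one block. Given the sites, the squares are independent. In a square with $N$ sites, replacing $g_\omega$ by $t_Q$ costs at most $CN\varepsilon^2h^{2\alpha-2}\delta^2$ in $\mathsf H^2$. Combine this with (15) and $E\{N(N-1)\}\le C(n\delta^2)^2$, and sum over the block:
$$
\mathsf H^2\le C\varepsilon^2\big(n\delta^2h^{2\alpha}+n\delta^2\cdot nh^{2\alpha+2}\big)\le C\varepsilon^2 .
$$
The total variation distance is therefore at most $C\varepsilon$.

Given any estimator of $g$, decode each $\omega_i$ by the nearer of its two possibilities in $L_2$ on block $i$. The expected number of wrong coordinates is at least $m(1-C\varepsilon)/2$. At least $m/4$ coordinates are then wrong with probability at least $1/3-C\varepsilon$. Each wrong coordinate contributes at least $c\varepsilon^2h^{2\alpha+2}$ to the squared error.

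Fix $\varepsilon$ small. For large $n$, some model in the class gives $L_2$ error at least $c\varepsilon\Lambda^\alpha h_0^\alpha$ with probability at least $1/4$. Since $\Lambda$ is arbitrary, the rate $h_0^\alpha$ is not uniformly attainable. ∎
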